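\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{Stochastic Intervention with Many Factors:\\ Exact Conditions for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the entropy-penalized optimal stochastic intervention in a $2^K$
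factorial experiment with $n$ units and no model for the expected potential outcomes.
Chaudhuri proved that it can be estimated consistently when $K2^K=o(n)$ and the optimum is
separated by a gap of order $\sqrt{K2^K/n}$. We show that, for every fixed penalty level,
$K=o(n)$ and any gap of larger order than $n^{-1/2}$ suffice. The first condition is always
necessary. The second is necessary below a critical penalty level and automatic above it.
For $K\le n$, the minimax regret is of order $K/n+n^{-1/2}$ below this level and $K/n$ above
it. The optimal value can be estimated at rate $n^{-1/2}$ even when $K$ is a small multiple
of $n$.
\end{abstract}

\section{Problem set-up}

Consider an experiment with $K$ binary factors and $n$ independent, identically distributed
units. Unit $i$ receives a combination $\bm T_i\in\cT=\{0,1\}^K$, and we observe $\bm T_i$
together with the outcome $Y_i=Y_i(\bm T_i)$. Two assumptions are in force.
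\begin{itemize}
\item \textit{Randomization:} $\bm T_i$ is uniform on $\cT$ and independent of the potential
outcomes.
\item \textit{Moments:} $c_{\bm t}:=\E[Y_i(\bm t)]\in[0,1]$ and
$\E[Y_i(\bm t)^2]\le\sigma^2$ for all $\bm t$, where $\sigma\ge1$.
\end{itemize}
Bernoulli outcomes satisfy the second assumption, and all our lower bounds use them. Both $K$
and the vector $c=(c_{\bm t})$ may vary with $n$. For a fixed $\lambda>0$ we study the
criterion of Chaudhuri \cite{Cha}, with independent factors and the entropy penalty:
\[
Q(\theta)=\sum_{\bm t\in\cT}c_{\bm t}\,\PP_\theta(\bm t)+\lambda f(\theta),\qquad
\theta\in[0,1]^K,
\]
\[
\PP_\theta(\bm t)=\prod_{k=1}^K\theta_k^{t_k}(1-\theta_k)^{1-t_k},\qquad
f(\theta)=-\sum_{k=1}^K\{\theta_k\log\theta_k+(1-\theta_k)\log(1-\theta_k)\}.
\]
Let $Q^*$ be its maximum, $\Theta^*$ the set of maximizers, and $\theta^*$ an element of
$\Theta^*$. The \textit{regret} of $\theta$ is $Q^*-Q(\theta)$. The \textit{gap} at Euclidean
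distance $\varepsilon$ is
\[
\eta_c(\varepsilon):=\inf\{Q^*-Q(\theta):\dist(\theta,\Theta^*)>\varepsilon\}.
\]

Theorem 1.1 of \cite{Cha} states that plugging in the cell means gives a consistent estimator
of $\theta^*$ if $K2^K=o(n)$ and $\eta_c(\varepsilon)=\Omega(\sqrt{K2^K/n})$ for every
$\varepsilon>0$. (For bounded $K$, its proof takes the gap to be of strictly larger order.)
We improve this theorem as follows.
\begin{itemize}
\item \textbf{Sufficiency.} A new estimator is consistent as soon as
\begin{equation}\label{eq:cond}
K=o(n)\qquad\text{and}\qquad\sqrt n\,\eta_c(\varepsilon)\to\infty\ \text{ for every }
\varepsilon>0 .
\end{equation}
Its expected regret is $O(K/n+n^{-1/2})$. This is our main result, Theorem~\ref{thm:main}.
\item \textbf{Necessity.} The condition $K=o(n)$ cannot be weakened for any $\lambda$. There
is a universal constant $\lambda_*\in[1/2,1/\sqrt2]$ such that the gap condition cannot be
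weakened if $\lambda<\lambda_*$, and holds automatically if $\lambda>\lambda_*$. The same
estimator attains the minimax order of regret in both cases (Corollary~\ref{cor:exact}).
\end{itemize}

Jerzak, Chandra and Hazra \cite{JCH} also learn regularized product interventions, with
inference that rests on a correctly specified outcome model. Fast rates are known for
KL-regularized offline bandits \cite{ZJZZG,JDZZG}. They concern the optimum over all
distributions on the arms, and they scale with the number of arms or the metric entropy of
the reward class, which are here exponential in $K$. Weighting methods for a restricted
policy class \cite{ZAW,GNP} need no outcome model. Their regret bounds are of square-root
type, which for a class with $K$ parameters means $\sqrt{K/n}$ at best. Such a bound yields
consistency only for gaps of larger order than $\sqrt{K/n}$. Our pilot estimator reaches this
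benchmark, and the two steps after it remove $K$ from the gap condition.

\medskip\noindent\textbf{Notation.}
The letter $C$ denotes constants that depend only on $\lambda$ and $\sigma$, and $|\cdot|$ is
the Euclidean norm. Put $X_i=2\bm T_i-1$ and $m=2\theta-1$. Let $\cH$ be the complex vector
space of polynomials $H(z)=\sum_{S\subseteq[K]}H_Sz^S$ on $\CC^K$, where
$z^S=\prod_{k\in S}z_k$, and let $\|H\|_2^2=\sum_S|H_S|^2$. We have
\begin{equation}\label{eq:cs}
\sum_S|z^S|^2=\prod_k(1+|z_k|^2)\le e^{|z|^2},\qquad |H(z)|\le e^{|z|^2/2}\|H\|_2 .
\end{equation}
As a function of $m$, the sum $\sum_{\bm t}c_{\bm t}\PP_\theta(\bm t)$ is the polynomial
$F=F_c\in\cH$ with coefficients $F_S=\E[c_{\bm T_1}X_1^S]$. Parseval's identity gives
$\|F\|_2\le1$. Each unit provides a random polynomial
\[
Z_i(z)=Y_i\prod_{k=1}^K(1+X_{ik}z_k)
\]
with coefficients $Y_iX_i^S$ and mean $F$. The variables $X_i^S$ are orthonormal, so every
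linear functional $\ell$ on $\cH$ satisfies
\begin{equation}\label{eq:cov}
\E|\ell(Z_i-F)|^2\le\sigma^2\sum_S|\ell(z^S)|^2=\sigma^2\sup_{\|H\|_2\le1}|\ell(H)|^2 .
\end{equation}

Let $d$ be the continuous function on $[-1,1]$ with $d(0)=0$ and $d'=\tanh^{-1}$, so that
$d''(x)=1/(1-x^2)\ge1$. Then
\begin{equation}\label{eq:L}
L(m):=Q(\theta)-\lambda K\log2=F(m)-\lambda\sum_kd(m_k)\le1-\tfrac\lambda2|m|^2 .
\end{equation}
Since $L(0)\ge0$, the maximum $L^*$ lies in $[0,1]$, and every maximizer $m^*$ has
$|m^*|^2\le2/\lambda$. Maximizers are interior because $d'(\pm1)=\pm\infty$. Writing
$m^*=\tanh a^*$ coordinatewise, we get
\begin{equation}\label{eq:foc}
\lambda a^*=\nabla F(\tanh a^*),\qquad
|a^*|\le A:=\Bigl(1+\frac1{2\lambda}\Bigr)\sqrt{\frac2\lambda}.
\end{equation}
The bound uses $|\partial_kF|\le1/2$ on $[-1,1]^K$ and $|x|\le(1+|x|)|\tanh x|$. Finally, set
\[
R=2A+2,\qquad r=\lambda/32,\qquad
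\|H\|=\sup_{z\in\CC^K,\ |z|\le R}|H(z)|\le e^{R^2/2}\|H\|_2 .
\]

\subsection{Pilot estimator}

In this and the next two subsections we assume $n\ge C_0K$, where $C_0=C_0(\lambda,\sigma)$
is large enough. Fix disjoint sets of units $\cI_1,\cI_2$, each of size
$N=\lfloor n/2\rfloor$. Let $\gamma_p$ be the probability measure on $\CC^K$ with density
$(p/\pi)^Ke^{-p|z|^2}$. We first record the standard pointwise estimate in Fock spaces (see
\cite{Zhu} for one variable).

\begin{lemma}\label{lem:fock}
For $p\ge2$ and $H\in\cH$,
\[
\|H\|^p\le e^{pR^2}\int|H|^p\,d\gamma_p,\qquad\int e^{p|z|^2/2}\,d\gamma_p(z)=2^K .
\]
\end{lemma}
\begin{proof}
For fixed $z$, the function $w\mapsto|H(z+w)\exp(-2\sum_kw_k\bar z_k)|^p$ is subharmonic.
Its value $|H(z)|^p$ at the origin is thus at most its $\gamma_p$-mean. Completing the square
shows that this mean is $e^{p|z|^2}\int|H|^pd\gamma_p$. The second formula is a Gaussian
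integral.
\end{proof}

The pilot is built from medians of means (see \cite{LM}). Take $4K+1$ disjoint blocks in
$\cI_1$, each of size $\lfloor N/(4K+1)\rfloor$, and average $Z_i(z)$ within each block. Let
$\widetilde F(z)$ be the median of these averages, taken separately for real and imaginary
parts. Define
\[
F_0:=\arg\min_{H\in\{F_{c'}:\ c'\in[0,1]^{\cT}\}}\int|H-\widetilde F|^{2K}d\gamma_{2K},
\qquad \cE:=\{\|F_0-F\|\le r/4\}.
\]

\begin{lemma}\label{lem:pilot}
We have $\E\|F_0-F\|^2\le CK/n$ and $\PP(\cE^c)\le C/n$.
\end{lemma}
\begin{proof}
Fix $z$. By \eqref{eq:cs} and \eqref{eq:cov}, each block average has mean squared error at
most $s^2:=Ce^{|z|^2}K/n$. If one of the two medians errs by more than $xs$, so do at least
$2K+1$ blocks. By Chebyshev's inequality, for $x\ge2$ this has probability at most
$2^{4K+1}x^{-4K-2}\le(2/x)^{4K}$. Integrating this tail bounds the $2K$-th moment of the
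error of each median by $2(2s)^{2K}$. Hence
\[
\E|\widetilde F(z)-F(z)|^{2K}\le(CK/n)^Ke^{K|z|^2}.
\]
In $L^{2K}(\gamma_{2K})$, the distance from $F_0$ to $F$ is at most twice the distance from
$\widetilde F$ to $F$. Both parts of Lemma~\ref{lem:fock}, with $p=2K$, now give
$\E\|F_0-F\|^{2K}\le(CK/n)^K$. Jensen's inequality proves the first claim. Markov's
inequality gives $\PP(\cE^c)\le(C_1K/n)^K$ for a constant $C_1$. The function
$x\mapsto(C_1x/n)^x$ decreases on $[1,n/(eC_1)]$, so this is at most $C_1/n$ when
$C_0\ge eC_1$.
\end{proof}

Maximizing \eqref{eq:L} with $F_0$ in place of $F$ gives regret at most $2\|F_0-F\|$. This is
the $\sqrt{K/n}$ benchmark mentioned above.

\subsection{Profile criterion}

The criterion can have several local maxima, and $Q^*$ need not be differentiable in $F$. We
now confine this difficulty to a subspace whose dimension does not depend on $K$. The subspace
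comes from a smoothed influence matrix, an idea used in learning theory \cite{DKKTZ}; see also
\cite{DMN}. Gradients of low complexity play a similar role in mean-field approximation
\cite{CD,Eld}. The other directions are then eliminated by a Lyapunov--Schmidt reduction.

\begin{lemma}\label{lem:space}
There is a subspace $V\subseteq\R^K$, determined by $F_0$, with $\dim V\le e^{2R^2}/r^2$ and
\[
|\Pi\nabla F_0(z)|\le r\qquad\text{for all }z\in\CC^K\text{ with }|z|\le R .
\]
Here $\Pi$ is the orthogonal projection onto $V^\perp$, extended linearly to $\CC^K$.
\end{lemma}
\begin{proof}
Let $\mathsf M$ be the real $K\times2^K$ matrix with entries
$\mathsf M_{k,S}=2^{-|S|/2}(F_0)_{S\cup\{k\}}$ for $k\notin S$, and zero otherwise. Then
$\nabla F_0(z)=\mathsf M\,y(z)$, where $y(z)_S=2^{|S|/2}z^S$. Moreover
\[
|y(z)|\le e^{|z|^2},\qquad\sum_{k,S}\mathsf M_{k,S}^2=\sum_S|S|\,2^{1-|S|}(F_0)_S^2\le1 .
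\]
Take $V$ to be the span of the left singular vectors of $\mathsf M$ whose singular values
exceed $re^{-R^2}$.
\end{proof}

Let $\Omega\subset\CC^K$ be the open $1/2$-neighbourhood of the real ball
$\{a\in\R^K:|a|\le A\}$. On the strip $|\operatorname{Im}x|<1/2$ we have
$|\sech^2x|\le\cos^{-2}(1/2)<2$. So $|\tanh a|\le2|a|<R-1$ on $\Omega$, and Cauchy's estimate
gives
\begin{equation}\label{eq:grad}
|\nabla H(\tanh a)|\le\|H\|\qquad(a\in\Omega,\ H\in\cH).
\end{equation}
Let $\mathcal B=\{H\in\cH:\|H-F_0\|<r\}$, and define
\[
q(a,H):=H(\tanh a)-\lambda\sum_k\int_0^{a_k}x\sech^2x\,dx .
\]
This function is holomorphic on $\Omega\times\mathcal B$ and bounded there by
$M:=e^{R^2/2}+r+\lambda R^2$. For real $a$ we have $q(a,F)=L(\tanh a)$. Put
$U=\{u\in V:|u|\le A\}$, and let $U_s$ be the open $s$-neighbourhood of $U$ in $V+iV$.

\begin{lemma}\label{lem:profile}
For $(u,H)\in U_{1/4}\times\mathcal B$, the equation
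\begin{equation}\label{eq:fix}
v=\lambda^{-1}\Pi\nabla H(\tanh(u+v))
\end{equation}
has exactly one solution $v(u,H)\in\CC^K$ with $|v|\le1/16$. The maps
\[
a(u,H):=u+v(u,H),\qquad\Psi(u,H):=q(a(u,H),H)
\]
are holomorphic, are real when $u$ and the coefficients of $H$ are real, and satisfy
\begin{equation}\label{eq:lip}
|\Psi|\le M,\qquad|a(u,H)-a(u,H')|\le\frac3{2\lambda}\|H-H'\| .
\end{equation}
On $\cE$, let $a^*$ be as in \eqref{eq:foc} and let $u^*$ be its projection onto $V$. Then
$a(u^*,F)=a^*$ and $\Psi(u^*,F)=\max_{u\in U}\Psi(u,F)=L^*$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:fix} is holomorphic for $|v|<1/4$. By Lemma~\ref{lem:space}, and
by \eqref{eq:grad} applied to $H-F_0$, its norm there is at most $2r/\lambda=1/16$. By
Cauchy's estimate, its derivative in $v$ has norm at most $(1/16)/(3/16)=1/3$ on the ball
$|v|\le1/16$. It is therefore a contraction of this ball. The iterates started at $0$ are
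holomorphic in $(u,H)$, are real for real arguments, and converge uniformly. So the fixed
point is holomorphic, and real for real arguments. Replacing $H$ by $H'$ changes the right
side of \eqref{eq:fix} by at most $\|H-H'\|/\lambda$, which gives \eqref{eq:lip}.

On $\cE$ we have $F\in\mathcal B$. By \eqref{eq:foc}, $u^*\in U$ and
$\Pi a^*=\lambda^{-1}\Pi\nabla F(\tanh a^*)$. As $a^*\in\Omega$, this vector has norm at most
$1/16$, so it equals $v(u^*,F)$. Finally, $\Psi(u,F)$ is a value of $L$ for each $u\in U$, and
hence is at most $L^*$.
\end{proof}

\subsection{Debiased estimator}

We use the second half of the sample to estimate $\Psi(u,F)$. Let $J=\lceil\log_2N\rceil$.
Write the Taylor series in the second argument as
$\Psi(u,F_0+H)=\sum_{j\ge0}\mathsf A^u_j[H,\dots,H]$, with $\mathsf A^u_j$ symmetric and
$j$-linear. Define
\begin{equation}\label{eq:ustat}
\widehat\Psi(u):=\Psi(u,F_0)+\sum_{j=1}^J\binom Nj^{-1}
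\sum_{\substack{i_1<\dots<i_j\\ \text{in }\cI_2}}
\mathsf A^u_j[Z_{i_1}-F_0,\dots,Z_{i_j}-F_0].
\end{equation}
This function is holomorphic on $U_{1/4}$ and real on $U$. Our estimator of $\theta^*$ is
\[
\hat\theta_n:=\tfrac12\{1+\tanh a(\hat u,F_0)\},\qquad
\hat u\in\arg\max_{u\in U}\widehat\Psi(u),
\]
with $\hat u$ chosen measurably. Our estimator $\hat Q_n$ of $Q^*$ is obtained by truncating
$\widehat\Psi(\hat u)$ to $[-1,2]$ and adding $\lambda K\log2$.

The correction \eqref{eq:ustat} is a known device \cite{RLTV,ZLZ,KL}. Chang and Kuchibhotla
\cite{CK} use exactly this form, with $J$ of order $\log n$. For analytic functionals their
theory requires an effective dimension that is $o(n/\log^2n)$. That dimension is measured by
$\E\|Z_1-F\|^2$, which here can grow exponentially in $\sqrt K$, because
$\|Z_1\|\ge|Y_1|(1+R/\sqrt K)^K$. We bound the variance instead by comparison with a Gaussian
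polynomial, whose norm is only of order $\sqrt K$. Below, $\hat\E$ denotes expectation given
the units in $\cI_1$, and $\Delta(u):=\widehat\Psi(u)-\Psi(u,F)$.

\begin{lemma}\label{lem:debias}
On $\cE$, every $u\in U_{1/4}$ satisfies $\hat\E|\Delta(u)|^2\le C/n$ and
\[
\hat\E\Bigl|\Delta(u)-\frac1N\sum_{i\in\cI_2}D_H\Psi(u,F)[Z_i-F]\Bigr|^2
\le\frac{C(K+\log n)}{n^2}.
\]
\end{lemma}
\begin{proof}
Let $\Phi=\Psi(u,\cdot)$, and let $\Phi_J$ be its Taylor polynomial of degree $J$ at $F_0$.
Cauchy's estimate gives $|\mathsf A^u_j[H,\dots,H]|\le M(\|H\|/r)^j$. Hence $|\Phi_J|\le2M$
and $|\Phi-\Phi_J|\le M/N$ on the closed ball of radius $r/2$ about $F_0$. On $\cE$, this ball
contains the ball of radius $r/4$ about $F$. Expand
\[
\Phi_J(F+H)=\Phi_J(F)+\sum_{j=1}^J\phi_j(H),\qquad\phi_j(H)=\mathsf B_j[H,\dots,H],
\]
with $\mathsf B_j$ symmetric and $j$-linear. Cauchy's estimate on the smaller ball gives
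\begin{equation}\label{eq:phi}
|\phi_j(H)|\le2M\Bigl(\frac{4\|H\|}r\Bigr)^j,\qquad
|\phi_1(H)-D\Phi(F)[H]|\le\frac{4M\|H\|}{rN}.
\end{equation}
Substitute $Z_i-F_0=(Z_i-F)+(F-F_0)$ in \eqref{eq:ustat} and collect terms by degree. This
yields
\[
\widehat\Psi(u)=\Phi_J(F)+\sum_{j=1}^JW_j,\qquad
W_j=\binom Nj^{-1}\sum_{i_1<\dots<i_j}\mathsf B_j[Z_{i_1}-F,\dots,Z_{i_j}-F].
\]
Summands indexed by different sets of units are orthogonal, since some unit enters only one of
them, and does so linearly with mean zero. Let
$\|\mathsf B_j\|_{\HS}^2=\sum_{S_1,\dots,S_j}|\mathsf B_j[z^{S_1},\dots,z^{S_j}]|^2$.
Applying \eqref{eq:cov} to each argument in turn, and using $J\le N/2$, we obtain
\begin{equation}\label{eq:W}
\hat\E|W_j|^2\le\binom Nj^{-1}\sigma^{2j}\|\mathsf B_j\|_{\HS}^2
\le\Bigl(\frac{2\sigma^2}N\Bigr)^jj!\,\|\mathsf B_j\|_{\HS}^2 .
\end{equation}

Now let $G\in\cH$ have independent standard complex Gaussian coefficients. By Wick's formula,
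$\E_G|\mathsf B[G,\dots,G]|^2=l!\,\|\mathsf B\|_{\HS}^2$ for every symmetric $l$-linear form
$\mathsf B$. Apply this to $D\phi_j(G)[z^S]=j\,\mathsf B_j[z^S,G,\dots,G]$ and sum over $S$:
\begin{equation}\label{eq:wick}
j\cdot j!\,\|\mathsf B_j\|_{\HS}^2=\E_G\sup_{\|H\|_2\le1}|D\phi_j(G)[H]|^2
\le4M^2e^{R^2}(8/r)^{2j}\,\E_G\|G\|^{2(j-1)}.
\end{equation}
The inequality follows from \eqref{eq:phi} and Cauchy's estimate on the ball of radius $\|G\|$
about $G$.

Put $l=K+J$. By \eqref{eq:cs}, $\E_G|G(z)|^{2l}\le l!\,e^{l|z|^2}$. Lemma~\ref{lem:fock} with
$p=2l$ gives $\E_G\|G\|^{2l}\le e^{2lR^2}2^Kl!\le(Cl)^l$. By Jensen's inequality,
$\E_G\|G\|^{2(j-1)}\le(Cl)^{j-1}$ for $1\le j\le J$. With \eqref{eq:W} and \eqref{eq:wick},
this shows that for a constant $C_2$,
\[
\hat\E|W_j|^2\le\frac{C_2}N\Bigl(\frac{C_2(K+J)}N\Bigr)^{j-1}.
\]
For $C_0$ large, the ratio in parentheses is at most $1/2$. Thus $\hat\E|W_1|^2\le C/n$ and
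$\sum_{j\ge2}\hat\E|W_j|^2\le C(K+J)/n^2$. By \eqref{eq:cov} and \eqref{eq:phi}, replacing
$\phi_1$ by $D\Phi(F)$ in $W_1$ changes it by at most $C/n^3$ in mean square. Since
$|\Phi_J(F)-\Phi(F)|\le M/N$, both claims follow.
\end{proof}

We can now prove the main theorem. It does not require the maximizer to be unique.

\begin{theorem}\label{thm:main}
For every $\lambda>0$ there are constants $C_0$ and $C$, depending only on $\lambda$ and
$\sigma$, such that the following holds whenever $n\ge C_0K$. For all $c\in[0,1]^{\cT}$ and
$\varepsilon>0$,
\begin{align}
\PP\bigl(\dist(\hat\theta_n,\Theta^*)>2\varepsilon\bigr)
&\le\frac Cn\Bigl(\frac K{\varepsilon^2}+\frac1{\eta_c(\varepsilon)^2}\Bigr),\label{eq:m1}\\
\E[Q^*-Q(\hat\theta_n)]&\le C\Bigl(\frac Kn+\frac1{\sqrt n}\Bigr),\label{eq:m2}\\
\E(\hat Q_n-Q^*)^2&\le\frac Cn.\label{eq:m3}
\end{align}
In particular, \eqref{eq:cond} implies $\dist(\hat\theta_n,\Theta^*)\stackrel{p}{\to}0$. If in
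addition $Q^*-Q(\theta)\ge\kappa|\theta-\theta^*|^2$ for some $\kappa>0$ and all $\theta$,
then
\begin{equation}\label{eq:m4}
\E|\hat\theta_n-\theta^*|^2\le\frac{C(K+\kappa^{-2})}n,\qquad
\E[Q^*-Q(\hat\theta_n)]\le\frac{C(K+\kappa^{-1})}n .
\end{equation}
\end{theorem}
\begin{proof}
We first work on $\cE$. Let $\zeta=\sup_{U_{1/8}}|\Delta|$. The function $|\Delta|^2$ is
subharmonic. Its value at a point of $U_{1/8}$ is thus at most its mean over the ball of
radius $1/8$ about that point, and this ball lies in $U_{1/4}$. So $\zeta^2$ is at most
$(8A+2)^{2\dim V}$ times the mean of $|\Delta|^2$ over $U_{1/4}$ (trivially so if $V=\{0\}$).
Lemmas~\ref{lem:space} and~\ref{lem:debias} give
\begin{equation}\label{eq:zeta}
\hat\E\zeta^2\le C/n .
\end{equation}
By Lemma~\ref{lem:profile}, $|\widehat\Psi(\hat u)-L^*|\le\zeta$. Truncation does not increase
this error, and off $\cE$ it bounds the error by $2$. As $\PP(\cE^c)\le C/n$, we get
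\eqref{eq:m3}.

On $\cE$, put $\hat a=a(\hat u,F_0)$, $a^\circ=a(\hat u,F)$ and
$\theta^\circ=(1+\tanh a^\circ)/2$. By Cauchy's estimate, $\Delta$ is $8\zeta$-Lipschitz on
$U$. The points $\hat u,u^*$ are the projections of $a^\circ,a^*$ onto $V$, and
$|a^\circ|,|a^*|\le A+1/16$. Therefore
$|\hat u-u^*|\le|a^\circ-a^*|\le C|\theta^\circ-\theta^*|$. Since $\hat u$ maximizes
$\widehat\Psi$,
\begin{equation}\label{eq:key}
Q^*-Q(\theta^\circ)=\Psi(u^*,F)-\Psi(\hat u,F)\le\Delta(\hat u)-\Delta(u^*)
\le C\zeta\min\{1,|\theta^\circ-\theta^*|\}.
\end{equation}
Off $\cE$, put $\theta^\circ=\theta^*$. The bound $|a(\hat u,F_0)|\le A+1/16$ still holds
there, so $|\hat\theta_n-\theta^*|$ and the regret are at most $C$. From \eqref{eq:lip},
Lemma~\ref{lem:pilot}, \eqref{eq:zeta} and \eqref{eq:key} we conclude that
\begin{equation}\label{eq:two}
\E|\hat\theta_n-\theta^\circ|^2\le CK/n,\qquad\E\{Q^*-Q(\theta^\circ)\}^2\le C/n .
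\end{equation}
If $\dist(\hat\theta_n,\Theta^*)>2\varepsilon$, then $|\hat\theta_n-\theta^\circ|>\varepsilon$
or $Q^*-Q(\theta^\circ)\ge\eta_c(\varepsilon)$. Markov's inequality gives \eqref{eq:m1}.

For the regret, return to $\cE$ and let $h=\hat a-a^\circ$, so that $|h|\le1/8$. By Cauchy's
estimate, the second derivatives of $q(\cdot,F)$ in unit directions are bounded by $32M$ on
the real ball of radius $A+1/4$. Hence
\[
q(a^\circ+h,F)+q(a^\circ-h,F)\ge2q(a^\circ,F)-32M|h|^2 .
\]
Using $q(a^\circ-h,F)\le L^*$ and \eqref{eq:lip}, we find
\begin{equation}\label{eq:reg}
Q^*-Q(\hat\theta_n)\le2\{Q^*-Q(\theta^\circ)\}+C\|F_0-F\|^2 .
\end{equation}
Taking expectations proves \eqref{eq:m2}, as $\cE^c$ contributes at most $C/n$.

Under the growth condition, \eqref{eq:key} gives $|\theta^\circ-\theta^*|\le C\zeta/\kappa$
and then $Q^*-Q(\theta^\circ)\le C\zeta^2/\kappa$ on $\cE$. Now \eqref{eq:zeta},
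\eqref{eq:two} and \eqref{eq:reg} yield \eqref{eq:m4}.
\end{proof}

Two remarks are in order. First, a change of estimator was needed. With Bernoulli outcomes,
the cell-mean vector $\hat c$ of \cite{Cha} has at most $n$ nonzero entries, so
$\|F_{\hat c}\|_2^2\le n2^{-K}$. By \eqref{eq:cs} and \eqref{eq:L}, the resulting maximizer
satisfies $\lambda|m|^2/2\le F_{\hat c}(m)\le e^{1/\lambda}\sqrt{n2^{-K}}$. When $n=o(2^K)$,
it therefore approaches the uniform intervention whatever the value of $c$.

Second, $\lambda$ is fixed here, as in \cite{Cha}. There is no conflict with the exponential
lower bound in Theorem 1.2 of that paper, which concerns $\lambda=0$. Our constants grow very
quickly as $\lambda\downarrow0$ and have not been optimized. We also make no claim of
computational efficiency.

\subsection{Curse of dimensionality: necessity of the two conditions}

We start with a bound on the curvature of $F$. For $m\in(-1,1)^K$, let $\E_m$ denote
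expectation when $X=2\bm T-1$ has independent coordinates with mean $m$. Differentiating twice
in a direction $h\in\R^K$ gives
\[
\partial_h^2F(m)=\E_m\Bigl[c_{\bm T}\sum_{k\ne l}\xi_k\xi_l\Bigr],\qquad
\xi_k=\frac{h_k(X_k-m_k)}{1-m_k^2}.
\]
The sum has mean zero and variance at most $2\{\sum_kh_k^2d''(m_k)\}^2$. Centering $c$ at the
midpoint of its range, we obtain
\begin{equation}\label{eq:hess}
|\partial_h^2F(m)|\le\frac{\max c-\min c}{\sqrt2}\sum_kh_k^2\,d''(m_k).
\end{equation}
The next theorem shows that $K=o(n)$ is needed even for a strongly concave criterion. Its
proof is by Assouad's method (see \cite{Tsy}).

\begin{theorem}\label{thm:lowK}
For every $\lambda>0$ there is $b>0$ with the following property. For all $n$, $K$ and every
estimator $\hat\theta$, there is a vector $c$ such that
$Q^*-Q(\theta)\ge\lambda|\theta-\theta^*|^2$ for all $\theta$, and
\[
\PP_c\Bigl(|\hat\theta-\theta^*|>b\min\{1,\sqrt{K/n}\}\Bigr)\ge\frac15 .
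\]
\end{theorem}
\begin{proof}
Put $\beta=\min\{\lambda/3,1/10\}\min\{1,\sqrt{K/n}\}$ and $\omega=K^{-1/2}$. For
$s\in\{-1,1\}^K$, let
\[
c^s_{\bm t}=\tfrac12+\beta\sin(\omega\langle s,2\bm t-1\rangle).
\]
By \eqref{eq:hess}, $-\partial_h^2L$ lies between $\lambda/2$ and $3\lambda/2$ times
$\sum_kh_k^2d''(m_k)$. This gives a unique maximizer and the stated growth. By symmetry,
$m^*=\mu s$, where $\mu$ maximizes the concave function
\[
\psi(x)=L(xs)=\tfrac12+\beta\operatorname{Im}(\cos\omega+ix\sin\omega)^K-\lambda Kd(x).
\]
We have $\psi'(0)=\beta K\sin\omega\cos^{K-1}\omega\ge\frac5{12}\beta\sqrt K$, and
$\psi''\ge-2\lambda K$ on $[0,1/2]$. Hence $\mu\ge\beta/(5\lambda\sqrt K)$.

Flipping one sign of $s$ changes each $c^s_{\bm t}\in[0.4,0.6]$ by at most $2\beta\omega$. The
Kullback--Leibler divergence between the two laws of the sample is then at most
$4n\beta^2/(0.24K)\le1/6$. By Pinsker's inequality, their total variation distance is below
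$1/3$. So, for uniformly random $s$, the sign of $2\hat\theta_k-1$ differs from $s_k$ with
probability at least $1/3$, for each $k$. It follows that at least $K/6$ signs are wrong with
probability at least $1/5$. In that event,
$|\hat\theta-\theta^*|\ge\frac12\mu\sqrt{K/6}>\beta/(25\lambda)$.
\end{proof}

To treat the gap condition, define the \textit{critical penalty}
\[
\lambda_*:=\sup\{\lambda>0:\ Q\text{ has more than one maximizer for some }K
\text{ and some }c\in[0,1]^{\cT}\}.
\]
By \eqref{eq:hess}, $Q$ is strictly concave for $\lambda>1/\sqrt2$. In the other direction,
take $K=2$ and $c_{\bm t}=\mathbf 1\{t_1=t_2\}$. Then
$L(m)=(1+m_1m_2)/2-\lambda d(m_1)-\lambda d(m_2)$ is even, and for $\lambda<1/2$ the origin is
not a local maximum. Thus
\[
1/2\le\lambda_*\le1/\sqrt2 .
\]
Let $\Gamma(\varepsilon,\eta)$ be the set of $c\in[0,1]^{\cT}$ that have a unique maximizer
and satisfy $\eta_c(\varepsilon)\ge\eta$.

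\begin{theorem}\label{thm:lowgap}
Let $\lambda<\lambda_*$. There are $K_0$ and $\varepsilon_0>0$, depending on $\lambda$, such
that for each $\varepsilon\in(0,\varepsilon_0]$ there are $\eta_0>0$ and $C_\varepsilon$ with
\[
\inf_{\hat\theta}\sup_{c\in\Gamma(\varepsilon,\eta)}
\PP_c(|\hat\theta-\theta^*|>2\varepsilon)\ge\tfrac14\exp(-C_\varepsilon n\eta^2)
\]
for all $n$, all $K\ge K_0$ and all $\eta\in(0,\eta_0]$. If $\lambda<1/2$, one can take
$K_0=2$.
\end{theorem}
\begin{proof}
Choose $\lambda'>\lambda$, $K_0$ and $c'$ for which the maximizer is not unique at penalty
$\lambda'$. The vector $c^0=\frac12+(\lambda/\lambda')(c'-\frac12)$ has entries in $(0,1)$,
and at penalty $\lambda$ it has the same compact set $\Theta^0$ of maximizers. Write $Q_c$ for
the criterion of $c$, and regard $\PP_\theta$ as a vector indexed by $\{0,1\}^{K_0}$. Choose
$\theta_\pm\in\Theta^0$ maximizing the length of $g=\PP_{\theta_+}-\PP_{\theta_-}$, and set
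$\varepsilon_0=|\theta_+-\theta_-|/5$. By the Cauchy--Schwarz inequality, $\theta_\pm$ is the
only maximizer of $\pm\langle g,\PP_\theta\rangle$ on $\Theta^0$.

On the compact set $\{\theta:|\theta-\theta_\pm|\ge\varepsilon/4\}$, consider
\[
Q_{c^0\pm sg}(\theta_\pm)-Q_{c^0\pm sg}(\theta)
=\{Q_{c^0}(\theta_\pm)-Q_{c^0}(\theta)\}
+s\{\pm\langle g,\PP_{\theta_\pm}-\PP_\theta\rangle\}.
\]
The first bracket is nonnegative, and the second is positive wherever the first vanishes. By
compactness, the second exceeds some $2b>0$ on a neighbourhood of these zeros, and the first
is bounded away from zero elsewhere. Hence the display is at least $2bs$ for all small $s>0$.

The function $c\mapsto\max Q_c$ is convex, and $\PP_\theta$ is a subgradient for every
maximizer $\theta$. A convex function is differentiable almost everywhere, so the maximizer is
unique for almost every $c$. Pick such vectors $c^\pm$ within $bs/2$ of $c^0\pm sg$ in
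supremum norm. Their maximizers lie within $\varepsilon/4$ of $\theta_\pm$, and
$\eta_{c^\pm}(\varepsilon/2)\ge bs$.

Now add $K-K_0$ factors with no effect on the outcome. Each contributes at least
$2\lambda(\theta_k-\frac12)^2$ to the regret, so the extended vectors satisfy
$\eta_{c^\pm}(\varepsilon)\ge\min\{bs,\lambda\varepsilon^2/2\}$. For small $\eta$ and
$s=\eta/b$, both belong to $\Gamma(\varepsilon,\eta)$, and their maximizers are more than
$4\varepsilon$ apart. Their entries stay away from $0$ and $1$ and differ by $O(s)$. So the
divergence $\mathrm{KL}$ between the two laws $P,P'$ of the sample is at most
$C_\varepsilon n\eta^2$. The claim follows from the Bretagnolle--Huber inequality
$P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}}$, valid for every event $B$ (see \cite{Tsy}).
\end{proof}

\section{Strong exploration}

Above $\lambda_*$ the maximizer is unique by definition. We show that it is then also well
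separated, uniformly in $K$ and $c$. The argument does not assume that $Q$ is concave.

\begin{theorem}\label{thm:growth}
For every $\lambda>\lambda_*$ there is $\kappa>0$ such that
$Q^*-Q(\theta)\ge\kappa|\theta-\theta^*|^2$ for all $K$, all $c\in[0,1]^{\cT}$ and all
$\theta$.
\end{theorem}
\begin{proof}
Fix $m$, and put $h=m-m^*$ and $\delta=L^*-L(m)$. We must show that $|h|^2\le C\delta$. By
\eqref{eq:L}, $|m|^2\le2(1+\delta)/\lambda$. This settles the case $\delta\ge1$, so we may
assume $|m|,|m^*|\le2/\sqrt\lambda$. For $I\subseteq[K]$, let $\tau_I$ be the total variation
distance between the laws of $(X_k)_{k\in I}$ under $m$ and under $m^*$. Choose $\beta>0$ with
$\lambda/(1+4\beta)>\lambda_*$. By rescaling, every vector with entries in
$[-2\beta,1+2\beta]$ has a unique maximizer at penalty $\lambda$.

We first claim that
\begin{equation}\label{eq:split}
\delta\ge\beta\tau_I\tau_{I^c}/4\qquad\text{for all }I .
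\end{equation}
Take the indicator of an event attaining $\tau_I$ and subtract the average of its two
expectations. This gives a function $g_1$ of the coordinates in $I$ with $|g_1|\le1$ and
$\E_mg_1=-\E_{m^*}g_1=\tau_I/2$. Define $g_2$ in the same way for $I^c$. For $|s|\le1/2$, add
$\beta\{g_1g_2+s(g_1+g_2)\}$ to $c$. Write $G_j(x)=\E_xg_j$ and $y=G_1+G_2\in[-2,2]$. By
independence of the coordinates, the new criterion is
\[
L_s=L+\beta(G_1G_2+sy)\le L^*+\beta(y^2/4+sy).
\]
Its maximizer $m_s$ is unique, and hence continuous in $s$ by compactness. Suppose
\eqref{eq:split} fails. Then $L_s(m)>L^*$ for $s\ge0$, and $L_s(m^*)>L^*$ for $s\le0$. So
$y_s:=y(m_s)$ satisfies $y_s(y_s+4s)>0$ for all $s$. This forces $y_{1/2}>0$, $y_{-1/2}<0$ and
$y_s\ne0$ throughout, contradicting the intermediate value theorem. Thus \eqref{eq:split}
holds.

Next we show that $\tau_I\ge|h_I|/C$; see \cite{Kon} for a general inequality of this kind.
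Assume $h_I\ne0$, and let $e=h_I/|h_I|$ and $W=\sum_{k\in I}e_k(X_k-m_k^*)$. Let $\chi$ be
truncation to $[-w,w]$, where $w=2+2\sqrt{1+|h|^2}\le C$. Under $m^*+xh$ with $0\le x\le1$,
we have $\E W^2\le1+|h|^2$, so $|W|\le w-2$ with probability at least $3/4$. Put
$W_k=W-e_kX_k$. Since $\chi$ is nondecreasing,
\[
\frac d{dx}\E_{m^*+xh}\,\chi(W)
=\sum_{k\in I}\frac{h_k}2\,\E_{m^*+xh}[\chi(W_k+e_k)-\chi(W_k-e_k)]
\ge\frac34\sum_{k\in I}h_ke_k=\frac34|h_I| .
\]
Integrating over $x$ gives $2w\tau_I\ge\frac34|h_I|$.

Together with \eqref{eq:split}, this shows $|h_I|^2|h_{I^c}|^2\le C\delta^2$. Averaging over
all subsets $I$, we get $\nu\le C\delta$, where $\nu^2:=\sum_{k\ne l}h_k^2h_l^2$. On the other
hand, $\|F\|_2\le1$ and two applications of the Cauchy--Schwarz inequality give, for
$x\in\R^K$,
\[
|\partial_h^2F(x)|^2
\le\sum_S\Bigl(\sum_{k\ne l\in S}h_kh_l\,x^{S\setminus\{k,l\}}\Bigr)^2
\le\nu^2\sum_S(|S|+2)^2(x^S)^2\le4\nu^2e^{3|x|^2}.
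\]
The last step uses $(j+2)^2\le4\cdot3^j$. Since $\nabla L(m^*)=0$ and $d''\ge1$, Taylor's
formula yields $\delta\ge\lambda|h|^2/2-C\nu$. Therefore $|h|^2\le C\delta$.
\end{proof}

\subsection{Exact conditions and minimax regret}

Given sequences $K=K_n$ and $\eta_n\downarrow0$, we say that \textit{consistent estimation is
possible} if some sequence of estimators satisfies
\[
\sup_{c\in\Gamma(\varepsilon,\eta_n)}\PP_c(|\hat\theta-\theta^*|>2\varepsilon)\to0
\qquad\text{for every }\varepsilon>0 .
\]
Let $\mathcal R(n,K)=\inf_{\hat\theta}\sup_{c\in[0,1]^{\cT}}\E_c[Q^*-Q(\hat\theta)]$. Both
notions refer to Bernoulli outcomes.

\begin{corollary}\label{cor:exact}
The following hold, with implied constants depending only on $\lambda$.
\begin{itemize}
\item Let $0<\lambda<\lambda_*$ and $K\ge K_0$. Consistent estimation is possible if and only
if $K=o(n)$ and $\sqrt n\,\eta_n\to\infty$. Moreover
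$\mathcal R(n,K)\asymp\min\{1,K/n+n^{-1/2}\}$.
\item Let $\lambda>\lambda_*$. Consistent estimation is possible if and only if $K=o(n)$.
Moreover $\mathcal R(n,K)\asymp\min\{1,K/n\}$.
\end{itemize}
\end{corollary}
\begin{proof}
Sufficiency and the upper bounds follow from Theorem~\ref{thm:main}, combined with
Theorem~\ref{thm:growth} in the second case. When $n<C_0K$, use the uniform intervention,
whose regret is at most $1$.

The vectors in Theorem~\ref{thm:lowK} lie in $\Gamma(\varepsilon,\lambda\varepsilon^2)$ for
every $\varepsilon$. That theorem thus shows that $K=o(n)$ is necessary and that
$\mathcal R(n,K)\ge\frac15\lambda b^2\min\{1,K/n\}$. For $\lambda<\lambda_*$,
Theorem~\ref{thm:lowgap} rules out any subsequence on which $\sqrt n\,\eta_n$ is bounded. With
$\varepsilon=\varepsilon_0$ and $\eta=\eta_0/\sqrt n$, it also bounds $\mathcal R(n,K)$ below
by a positive multiple of $n^{-1/2}$.
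\end{proof}

We have not determined the exact value of $\lambda_*$. At $\lambda=\lambda_*$ itself,
Theorems~\ref{thm:main} and~\ref{thm:lowK} apply, but we leave open whether the gap condition
and the $n^{-1/2}$ term can be improved.

\section{Inference on \texorpdfstring{$Q(\theta^*)$}{Q(theta*)}}

The weighting estimator of \cite[Section 2]{Cha} averages
$Z_i(m)=2^KY_i\PP_\theta(\bm T_i)$ at a given $\theta$. Our last theorem says that, to first
order, $\hat Q_n$ has the same error as this average over $\cI_2$ evaluated at the unknown
optimum. Only the conditions for consistency are needed.

\begin{theorem}
Suppose that the maximizer is unique and that \eqref{eq:cond} holds. Then
\[
\hat Q_n-Q(\theta^*)=\frac1N\sum_{i\in\cI_2}\{Z_i(m^*)-F(m^*)\}+o_p(n^{-1/2}).
\]
If also the outcomes are uniformly bounded and $s_n^2:=\operatorname{Var}Z_1(m^*)$ is bounded
away from zero, then
$\sqrt N\{\hat Q_n-Q(\theta^*)\}/s_n\stackrel{d}{\to}\mathcal N(0,1)$.
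\end{theorem}
\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:main}. With probability tending to one,
$\cE$ holds and $\zeta<1$, so the truncation in $\hat Q_n$ has no effect. In that case
\[
\Delta(u^*)\le\hat Q_n-Q^*\le\Delta(\hat u)\le\Delta(u^*)+C\zeta|\theta^\circ-\theta^*|
\]
by Lemma~\ref{lem:profile} and \eqref{eq:key}. We have $\zeta=O_p(n^{-1/2})$, and
$|\theta^\circ-\theta^*|=o_p(1)$ by \eqref{eq:two} and the gap condition. So
$\hat Q_n-Q^*=\Delta(u^*)+o_p(n^{-1/2})$.

By \eqref{eq:foc}, the gradient of $q(\cdot,F)$ vanishes at $a^*=a(u^*,F)$. The chain rule
then gives $D_H\Psi(u^*,F)[H]=H(m^*)$. The point $u^*$ depends on the data only through
$\cI_1$, so Lemma~\ref{lem:debias} applies to it. As $K=o(n)$, this proves the expansion.

If $|Y_1|\le y_0$, then
$\E Z_1(m^*)^4\le y_0^4\prod_k\{1+7(m_k^*)^2\}\le y_0^4e^{14/\lambda}$. Lyapunov's condition
therefore holds, and the normal limit follows.
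\end{proof}

\end{document}
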